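# Number of Negotiation Rounds for Co-primary Spectrum Pooling with Privately Tuned Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile operators (OPs) can support inter-operator device-to-device communication by negotiating their contributions to a spectrum pool. In the Jacobi-play negotiation of Cho, Koufos, Jäntti and Kim, each OP tunes its update to its own utility only. We ask how fast any negotiation tuned in this way can be. We consider $N$ OPs with separable, strictly concave utilities of bounded curvature ratio, and count the rounds needed to shrink a small deviation from a nondegenerate Nash equilibrium by a factor $\varepsilon=e^{-k}$. The update rules may have unlimited memory, but must rest at an equilibrium and be differentiable there. We show that the optimal worst-case number of rounds is $(1+o(1))\sqrt{2Nk}$ when $k\to\infty$ and $k=o(N^{1/8})$, and that $O(\sqrt{Nk}\ln(1+k)+k)$ rounds suffice for all $k\ge1$. Jacobi play within its original parameter range needs $\Omega(Nk)$ rounds. Every acceleration of the best response with predetermined coefficients needs $\Omega(\sqrt N\,k)$. If the OPs with inactive constraints have equal best-response slopes, Jacobi play with a suitable parameter schedule is asymptotically optimal whenever $k\to\infty$ and $k=o(N)$.

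## I. Introduction

Direct communication between devices subscribed to different operators (OPs) requires spectrum that both ends may use. In the co-primary model of Cho, Koufos, Jäntti and Kim [1], the OPs contribute parts of their licensed bands to a common pool. They exchange offers in parallel until they reach the Nash equilibrium (NE) of a game which is a form of the private provision of a public good [2], [3]. Every round costs inter-operator signaling, and the negotiation has to be repeated when the loads change.

Simultaneous best responses can diverge, and slower adjustment is a classical remedy [4]. In the Jacobi-play (JP) update of [1], each OP computes its smoothing parameter from the slope of its own best response. We call this *private tuning*. It is contrasted in [1] with parameters that are predetermined or set by a central entity. However, the analysis there concerns stability, and does not say how many rounds private tuning needs or how many it can save.

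Dynamics in which each player uses only its own utility are called uncoupled. Their ability to reach an NE is studied in [5], [6], and their speed in finite games is bounded through communication complexity in [7]. These results do not determine the speed in the pooling game. Closer to our model, [8] bounds the convergence time of differentiable averaging rules by linearizing them. That bound is for memoryless rules on a line graph, where the agents have no private utilities.

The standard way to speed up an iteration is Chebyshev or momentum acceleration [9], [10]. The pooling game can have a condition number of order $N$, so these methods need on the order of $\sqrt N$ rounds for each digit of accuracy. The square-root dependence is shown in [11] to be optimal for methods whose coefficients do not depend on the objective, and related bounds for games are given in [12]. The argument in [11] does not cover private tuning, and we will see that privately tuned rules do better.

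In this paper, we determine the speed of the best privately tuned rule among those that rest at an equilibrium and are differentiable there. We call them *smooth* rules. All results are local: we count the rounds needed to reduce a small deviation from a nondegenerate NE by a factor $\varepsilon=e^{-k}$, $k\geq 1$, under the utility assumptions of Section II. The contributions are as follows.

- Every smooth rule needs at least $\sqrt{2Nk}-4k-O(\sqrt N)$ rounds in the worst case. This holds with unlimited memory, time variation and different rules for different OPs.
- If the OPs with inactive constraints have equal slopes, JP with an explicit parameter schedule needs at most $\sqrt{2Nk}+O(\sqrt N)$ rounds.
- For arbitrary slopes, we construct smooth rules that need at most $\sqrt{2Nk}+O(\sqrt N+k^{9/2})$ and $O(\sqrt{Nk}\ln(1+k)+k)$ rounds, respectively. They use only the total of the offers.
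- Accelerating the best response with predetermined coefficients needs $\Omega(\sqrt N\,k)$ rounds. Private tuning therefore improves on Chebyshev acceleration by an unbounded factor.

The lower bound uses the polynomial method [13], [14]. The order $\sqrt{Nk}$ is known as the degree needed to approximate the Boolean AND function within $e^{-k}$ [15], [16], and we use an exact least-squares form of this fact from [17]. That a discrete spectrum can improve on the Chebyshev rate is known for conjugate gradients [18]. What is new here is the reduction of negotiation to these approximation problems, and the rules that attain the bound when the slopes range over a continuum.

Section II gives the model, Section III the lower bounds and Section IV the rules. Section V evaluates the bounds and Section VI concludes. The proofs are collected in the Appendix.

## II. System model and problem formulation

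### A. System model

There are $N\ge2$ OPs. OP $i$ offers a spectrum fraction $\beta_i$ from an interval $S_i=[\beta_i^{min},\beta_i^{max}]$ of positive length. We write $\boldsymbol\beta$ for the profile of offers and $\beta=\sum_j\beta_j$ for the pool size. The utility of OP $i$ is
$$U_i=f_i(\beta_i)+g_i(\beta),$$
where $f_i$ accounts for intra-operator traffic and $g_i$ for inter-operator traffic. The weighted sum and weighted proportional fair utilities of [1] have this form when all inter-operator pairs communicate directly.

We assume that $f_i$ and $g_i$, extended to $\mathbb R$, are twice continuously differentiable with negative second derivatives. We also assume that $g_i''(y)/f_i''(x)\le C$ for all $x\in S_i$ and all $y$. The bound $C$ is fixed and public, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $C$.

Let $BR_i$ be the best response of OP $i$. Following [3], define the replacement function
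$$r_i(y)=\arg\max_{x\in S_i}\{f_i(x)+x\,g_i'(y)\}.$$
By the first-order conditions, $\beta_i=BR_i(\boldsymbol\beta_{-i})$ if and only if $\beta_i=r_i(\beta)$. Each $r_i$ is continuous and nonincreasing. Hence $\sum_ir_i(y)=y$ has a single root $\beta'$, and the game has a unique NE $\boldsymbol\beta'$.

OP $i$ is *free* at $y$ if $r_i(y)$ is interior to $S_i$. It is *pinned* at $y$ if $r_i(y)$ is an endpoint and $f_i'(r_i(y))+g_i'(y)\ne0$. We put $c_i(y)=g_i''(y)/f_i''(r_i(y))$ for a free OP and $c_i(y)=0$ otherwise. If the OP is free or pinned at $y$, then $r_i$ is continuously differentiable near $y$, with derivative $-c_i$.

A game is *regular* if every OP is free or pinned at $\beta'$. For a regular game we write
$$c_i=c_i(\beta')\in[0,C],\qquad \mathbf c=(c_1,\dots,c_N)^\top,\qquad s=\sum_ic_i .$$
The slope of $BR_i$ at the NE is $-a_i$, where $a_i=c_i/(1+c_i)\le\bar a:=C/(1+C)$. The game has a *common slope* if all free OPs have the same $c_i$. Neither this value nor the set of free OPs is public.

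### B. Problem formulation

A negotiation rule consists of real-valued maps
$$\beta_i^{(t)}=M_i^{(t)}\big(\boldsymbol\beta^{(0)},\dots,\boldsymbol\beta^{(t-1)}\big),\qquad t=1,\dots,T .$$
The map $M_i^{(t)}$ may depend in any way on $i,t,N,C,\varepsilon$ and on the private data $(U_i,S_i)$. It may not depend on the private data of other OPs.

The rule is *smooth* if two conditions hold at every profile $\boldsymbol\beta$ such that $\beta_i=r_i(\beta)$ and OP $i$ is free or pinned at $\beta$:

- **(S1)** $M_i^{(t)}(\boldsymbol\beta,\dots,\boldsymbol\beta)=\beta_i$.
- **(S2)** $M_i^{(t)}$ is differentiable at $(\boldsymbol\beta,\dots,\boldsymbol\beta)$.

By (S1), an OP does not move if it is already best responding and nothing has changed. Condition (S2) makes a Jacobian analysis, such as that of [1], meaningful. The class contains fictitious play, momentum methods and the JP update
$$\beta_i^{(t)}=(1-\kappa_i^{(t)})\beta_i^{(t-1)}+\kappa_i^{(t)}BR_i(\boldsymbol\beta_{-i}^{(t-1)}),\tag{1}$$
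provided that $\kappa_i^{(t)}$ is continuous at these profiles. The lower bounds allow infeasible intermediate offers. The rules that we construct keep all offers in $S_i$.

Let $G_t$ be the Jacobian of $\boldsymbol\beta^{(0)}\mapsto\boldsymbol\beta^{(t)}$ at the NE, and let $\|\cdot\|$ denote the $\ell_1$ norm and its induced norm. The rule has *accuracy* $\varepsilon$ in a game if $\|G_T\|\le\varepsilon$. Equivalently,
$$\|\boldsymbol\beta^{(T)}-\boldsymbol\beta'\|\le(\varepsilon+o(1))\,\|\boldsymbol\beta^{(0)}-\boldsymbol\beta'\|\qquad\text{as }\boldsymbol\beta^{(0)}\to\boldsymbol\beta'.$$
The induced norm is attained on a coordinate direction, so it makes no difference whether $\boldsymbol\beta^{(0)}$ is required to be feasible.

Our problem is to find $T^*(N,\varepsilon)$, the least $T$ for which some smooth rule has accuracy $\varepsilon$ in every regular game. Throughout, $k=\ln(1/\varepsilon)\ge1$.

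## III. Limits of smooth negotiation

### A. Linearized dynamics

Fix a regular game and put $A=I+\mathbf c\mathbf 1^\top$. Let $L_{t,l}$ be the matrix whose $i$-th row is the gradient of $M_i^{(t)}$ with respect to $\boldsymbol\beta^{(l)}$, taken at the constant history $\boldsymbol\beta'$.

**Lemma 1.** *For a smooth rule there are diagonal matrices $K_t$ with $\sum_{l<t}L_{t,l}=I-K_tA$. The $i$-th rows of $L_{t,l}$ and $K_t$ depend on the game only through $(U_i,S_i)$ and $\boldsymbol\beta'$. Moreover,*
$$G_t=I-R_tA,\qquad R_0=0,\qquad R_t=K_t+\sum_{l<t}L_{t,l}R_l .$$

*Proof.* See Appendix B.

The lower bounds need only quadratic games. For $z\in\{0,1\}^N$ and $\bar c\in(0,C]$, let
$$U_i=-\tfrac12\big(\beta_i-\tfrac12\big)^2-\tfrac{\bar c}2\big(\beta-\tfrac N2\big)^2+(1-z_i)\beta_i,\qquad S_i=\big[\tfrac14,\tfrac12+\tfrac{z_i}4\big].\tag{2}$$
All these games have the NE $\frac12\mathbf 1$. OP $i$ is free if $z_i=1$ and pinned if $z_i=0$, so that $\mathbf c=\bar c\,z$. In particular, they have a common slope.

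### B. Existing update rules

We call a smooth rule *predetermined* if each offer of OP $i$ is a linear combination of past offers and of its own best responses to them, with coefficients independent of the private data. Chebyshev and momentum acceleration of the best response are examples.

**Proposition 1.** *Suppose that a smooth rule has accuracy $\varepsilon$ in all games (2).*

*(i) If it is a JP update whose free OPs satisfy $0<\kappa_i^{(t)}<2/(1+(N-1)a_i)$ at the NE, as in [1, Prop. 8], then $T\ge\frac12\big((N-1)\bar a-1\big)k$.*

*(ii) If it is predetermined, then $T\ge\frac12\sqrt{(N-1)\bar a}\;k$.*

*Proof.* See Appendix C.

Part (ii) is the classical Chebyshev argument, as in [11]. It uses the fact that $G_T$ is a polynomial in the slope, which fails under private tuning.

### C. Lower bound for all smooth rules

Any function of a single bit is affine. Therefore, however an OP uses its private data, each round raises the degree of $R_t$ in the bits $z_i$ of (2) by at most one. An accurate rule then gives a low-degree approximation of $1/(1+Cm)$ on the integers $m=0,\dots,N$. The following lemma limits such approximations.

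**Lemma 2.** *For each $\gamma>0$ there is a constant $b$ such that every real polynomial $q$ of degree at most $n\le N/2$ satisfies, with $\sigma=n/\sqrt N$,*
$$q(-\gamma)^2\le\exp\Big(\big(\sigma+2\sigma^2/\sqrt N+b\big)^2\Big)\sum_{m=0}^Nq(m)^2 .$$

*Proof.* See Appendix D.

**Proposition 2.** *Every smooth rule that has accuracy $\varepsilon$ in all games (2) with $\bar c=C$ satisfies*
$$T\ge\sqrt{2Nk}-4k-O(\sqrt N).$$

*Proof.* See Appendix E.

**Remark 1.** Condition (S2) cannot be dropped. If the OPs offer $r_i(\beta^{(0)})$ and then $r_i(\beta^{(1)})$, the quotient $(\beta^{(1)}-\beta^{(2)})/(\beta^{(1)}-\beta^{(0)})$ tends to $s$. A secant step in the third round then removes the first-order error. Such a rule divides by vanishing differences in order to tune its gain to the slopes of the other OPs. Proposition 2 measures the cost of not doing so. We make no claim that the offers of a smooth rule conceal the slopes.

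## IV. Optimal negotiation rules

### A. Jacobi play for a common slope

We need two polynomials. For $X>0$ and $n=\lceil\sqrt X\rceil$, let
$$h_X(x)=\prod_{j=1}^{n-1}\Big(1-\frac{x}{X\sin^2(\pi j/n)}\Big).$$
This is the Fejér kernel, since $h_X(X\sin^2\vartheta)=\sin^2(n\vartheta)/(n^2\sin^2\vartheta)$. Hence
$$0\le h_X(x)\le\min\{1,1/x\}\ \text{ on }[0,X],\qquad h_X(x)\ge1\ \text{ for }x\le0.\tag{3}$$
The second polynomial comes from [17].

**Lemma 3.** *For $\delta>0$ let $D(\delta)=\min\{N,\lfloor\sqrt{(N+1)\ln(1+\delta^{-2})}\rfloor\}$. There is a polynomial $P_\delta$ of degree $D(\delta)$, with all zeros in $[1,N]$, such that*
$$P_\delta(0)=1,\qquad |P_\delta(m)|\le\delta\quad(m=1,\dots,N).$$
*If $\delta\le e^{-\ell}$ holds with equality and $\ell\ge0$, then $D(\delta)\le\sqrt{2N\ell}+2\sqrt N$.*

*Proof.* See Appendix F.

A footnote in [1, Sec. IV-C] suggests the parameter $1/(1+(N-1)a_i)$ for fast convergence. We replace $N$ in this formula by a public guess $m_t$ of the number of free OPs:
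$$\kappa_i^{(t)}=\frac1{1+(m_t-1)a_i}.\tag{4}$$
Here $a_i$ is the absolute slope of $BR_i$ at the current offers, taken as zero at a kink. Each offer is projected onto $S_i$.

**Proposition 3.** *Let $m_1=0$, and let $m_2,\dots,m_T$ be the zeros of $h_NP_{\varepsilon/C}$, with multiplicity and in any order. Then the JP update (1), (4) is smooth and has accuracy $\varepsilon$ in every regular game with a common slope. It takes*
$$T=\lceil\sqrt N\rceil+D(\varepsilon/C)\le\sqrt{2Nk}+O(\sqrt N)$$
*rounds. The schedule $0,1,\dots,N$ gives $G_{N+1}=0$ in the same games.*

*Proof.* See Appendix G.

By Proposition 2, no smooth rule improves on this schedule by a constant factor when $k\to\infty$ and $k=o(N)$.

### B. Distributed algorithm for arbitrary slopes

The schedule above works because the number of free OPs is an integer. With arbitrary slopes, $s$ can be any real number in $[0,CN]$. We recover an integer variable by letting the OPs transmit nonlinear functions of their own slopes.

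Algorithm 1 is specified by real numbers $\lambda_l$ and by continuous functions $\varphi_{jl}$ on $[0,C]$ with $\varphi_{jl}(0)=0$.

> **Algorithm 1: Privately tuned negotiation**
>
> 1. In round 1, OP $i$ offers $x_i=r_i(\beta^{(0)})$ and stores $\hat c_i=c_i(\beta^{(0)})$. All OPs record $Z_0=\beta^{(1)}-\beta^{(0)}$.
> 2. In round $j+1$, for $j=1,\dots,n$, OP $i$ offers $x_i+\sum_{l<j}\varphi_{jl}(\hat c_i)Z_l$, projected onto $S_i$. All OPs record $Z_j=\beta^{(j+1)}-\beta^{(1)}$.
> 3. In round $n+2$, OP $i$ offers $r_i\big(\beta^{(0)}+\sum_{l\le n}\lambda_lZ_l\big)$.

The algorithm determines functions on $[0,C]^N$ by
$$F_0=1,\qquad F_j=\sum_{i}\sum_{l<j}\varphi_{jl}(c_i)F_l,\qquad F=\sum_{l\le n}\lambda_lF_l.\tag{5}$$
A function $F$ that can be written in this way is said to have *cost* at most $n$.

**Lemma 4.** *Algorithm 1 is smooth, and $\|G_{n+2}\|=s\,|1-(1+s)F(\mathbf c)|$ in every regular game. If $\Phi$ has cost at most $n'$ and $q$ is a polynomial with $q(-1)=1$, then there is an $F$ of cost at most $n'+2\deg q$ for which this norm equals*
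$$s(1+s)\,|q(s)|\,\Big|\Phi(\mathbf c)-\frac1{1+s}\Big|.\tag{6}$$

*Proof.* See Appendix H.

It remains to approximate $1/(1+s)=\int_0^\infty e^{-\tau}e^{-\tau s}\,d\tau$ at low cost. Let $H$ be a sum of independent Bernoulli variables with means $1-e^{-\tau c_i}$. Then
$$e^{-\tau s}=\Pr(H=0).$$
Since $H$ is an integer, $\mathbb E\,P_\delta(H)$ is within $\delta$ of this probability. This is approximate inclusion–exclusion [15]. By Newton's identities, the expectation has cost at most $D(\delta)$, and no random sampling is involved. Using $O(\ln(1+k))$ values of $\tau$ gives the following bound.

**Proposition 4.** *For all $N\ge2$ and $k\ge1$,*
$$T^*(N,\varepsilon)=O\big(\sqrt{Nk}\,\ln(1+k)+k\big).$$

*Proof.* See Appendix I.

Thus, as $\varepsilon\to0$, the number of rounds per digit of accuracy is bounded independently of $N$. For predetermined rules it is $\Omega(\sqrt N)$.

To reach the exact constant, all values of $\tau$ must share the expensive rounds. The next lemma transfers the high degree of $P_\delta$ from $H$ to a common upper bound $u$ on $H$. It is similar in purpose to the extension theorem of [19].

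**Lemma 5.** *Let $P$ have degree at most $D$ and satisfy $|P|\le B$ on $[0,N]$. For every integer $d\ge0$ there is a polynomial $W(x,u)$, of degree at most $d$ in $x$ and at most $D$ in $u$, such that for $0\le x\le u\le N$,*
$$|W(x,u)|\le2(d+1)B,\qquad|W(x,u)-P(x)|\le2B\,e^{2D\sqrt{u/N}-d}.$$

*Proof.* See Appendix J.

**Proposition 5.** *For all $N\ge2$ and $k\ge1$,*
$$\sqrt{2Nk}-4k-O(\sqrt N)\ \le\ T^*(N,\varepsilon)\ \le\ \sqrt{2Nk}+O\big(\sqrt N+k^{9/2}\big).$$
*In particular, $T^*(N,\varepsilon)=(1+o(1))\sqrt{2N\ln(1/\varepsilon)}$ when $k\to\infty$ and $k=o(N^{1/8})$.*

*Proof.* See Appendix K.

**Remark 2.** The leading term does not depend on $C$. It is the same whether the slopes are all different or the only private information is whether an OP is pinned.

## V. Numerical illustration

Table I evaluates Propositions 1 and 3 for $C=1$ and games with a common slope. The entries are computed from the formulas, not from simulations. The last column uses the shorter of the two schedules in Proposition 3.

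**Table I. Number of rounds for accuracy $\varepsilon$**

| $N$ | $\varepsilon$ | JP in the range of [1], at least | Predetermined, at least | JP with (4), at most |
|---|---|---|---|---|
| 10 | $10^{-6}$ | 25 | 15 | 11 |
| 10 | $10^{-12}$ | 49 | 30 | 11 |
| 100 | $10^{-6}$ | 336 | 49 | 62 |
| 100 | $10^{-12}$ | 671 | 98 | 84 |
| 1000 | $10^{-6}$ | 3444 | 155 | 198 |
| 1000 | $10^{-12}$ | 6888 | 309 | 267 |

The gain over the original parameter range is visible already for ten OPs. For large $N$, the bounds certify a gain over all predetermined rules only at high accuracy. The rule behind Proposition 5 is meant to establish the limit, since its additive term is negligible only for very large $N$.

## VI. Conclusions

We studied how fast OPs can agree on a spectrum pool when each tunes a smooth update rule to its own utility. Near a regular NE, the optimal number of rounds is asymptotically $\sqrt{2N\ln(1/\varepsilon)}$ in the range of Proposition 5. This is an unbounded factor below what predetermined coefficients allow. For a common slope, Jacobi play attains the optimum by scanning guesses of the number of free OPs.

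The guarantees are local and assume exact offers. Intermediate offers may amplify the initial deviation, and we have not bounded the size of the neighborhood in which the linearization is accurate. For arbitrary slopes and $N^{1/8}\lesssim k\le N$, our upper and lower bounds differ by a factor of at most $O(\ln k)$. We do not know whether Jacobi play alone can be optimal for unequal slopes.

## Appendix

### A. Known results used in the proofs

Let $\mathcal T_n$ be the Chebyshev polynomial, and for $0\le n\le N$ put $\Gamma_n=(N+n)!\,(N-n)!/N!^2$. Since $\ln(x/y)\ge2(x-y)/(x+y)$ for $x\ge y>0$,
$$\ln\Gamma_n=\sum_{i=1}^n\ln\frac{N+i}{N-i+1}\ge\frac{n^2}{N+1}.\tag{7}$$

**(K1)** [20, Sec. 9.5] With $(x)_l$ denoting the rising factorial, the Hahn polynomials
$$Q_j(x)=\sum_{l=0}^j\frac{(-x)_l}{l!^2}\prod_{i=0}^{l-1}\frac{(j-i)(j+1+i)}{N-i},\qquad 0\le j\le N,$$
are orthogonal for the counting measure on $\{0,\dots,N\}$. Their squared norms are $(N+j+1)\Gamma_j/(2j+1)$.

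**(K2)** [17, Lemma 1] For $D\le N-1$, the minimum of $\sum_{m=1}^NP(m)^2$ over polynomials of degree at most $D$ with $P(0)=1$ is $1/(\Gamma_{D+1}-1)$. The case $D=0$ is immediate.

**(K3)** [21] There are absolute constants $b_1,b_2$ with the following property. If $\deg P\le D\le N/2$ and $|P(m)|\le1$ for $m=0,\dots,N$, then $|P|\le b_1e^{b_2D^2/N}$ on $[0,N]$.

**(K4)** [22] For $X>0$ and $\ell\ge1$, some polynomial of degree $O(\sqrt{\ell\max\{X,\ell\}})$ is within $e^{-\ell}$ of $e^{-x}$ on $[0,X]$.

**(K5)** (Bernstein; see [23].) For $\eta\geq0$, let $\mathcal E(X,\eta)=\{\zeta\in\mathbb C:|\zeta|+|\zeta-X|\le X\cosh\eta\}$. A polynomial of degree at most $D$ that is bounded by $B$ on $[0,X]$ is bounded by $Be^{D\eta}$ on $\mathcal E(X,\eta)$. If a polynomial is bounded by $B'$ on $\mathcal E(X,\eta)$, its $r$-th Chebyshev coefficient on $[0,X]$ is at most $2B'e^{-r\eta}$ in modulus.

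### B. Proof of Lemma 1

By (S1), the function $\boldsymbol\beta\mapsto\beta_i-M_i^{(t)}(\boldsymbol\beta,\dots,\boldsymbol\beta)$ vanishes near $\boldsymbol\beta'$ on the $C^1$ hypersurface $\beta_i-r_i(\beta)=0$. The normal to this hypersurface at $\boldsymbol\beta'$ is the $i$-th row of $A$, which is nonzero. By (S2), the function has a gradient at $\boldsymbol\beta'$, and this gradient must be a multiple of the normal. We take the multiple as the $i$-th diagonal entry of $K_t$. It is determined by $(U_i,S_i)$ and $\boldsymbol\beta'$, as are the $i$-th rows of the $L_{t,l}$.

By (S1), the trajectory that starts at the NE is constant. The chain rule gives $G_0=I$ and $G_t=\sum_{l<t}L_{t,l}G_l$. By induction,
$$G_t=\sum_{l<t}L_{t,l}(I-R_lA)=I-\Big(K_t+\sum_{l<t}L_{t,l}R_l\Big)A.\qquad∎$$

### C. Proof of Proposition 1

(i) Put $x=(N-1)\bar a$. There is nothing to prove if $x\le1$, so assume $x>1$. Take $\bar c=C$ and $z=(1,0,\dots,0)$, and perturb only the offer of OP 1. The pinned OPs do not move, so the perturbation is multiplied by $\prod_t(1-\kappa_1^{(t)})$. Hence $\varepsilon\ge\big(\frac{x-1}{x+1}\big)^T\ge e^{-2T/(x-1)}$.

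(ii) Take $z=\mathbf 1$ and let $a=\bar c/(1+\bar c)$ range over $(0,\bar a]$. Each $L_{t,l}$ is affine in $a$. Its diagonal is constant, because $BR_i$ does not depend on $\beta_i$. Lemma 1 gives
$$\sum_{l<t}L_{t,l}=I-K_t'\big(I+a(\mathbf 1\mathbf 1^\top-I)\big),\qquad K_t'=K_t/(1-a).$$
Comparing diagonals shows that $K_t'$ is constant, so the identity extends to all real $a$.

At $a=-1/(N-1)$ it gives $\sum_lL_{t,l}\mathbf 1=\mathbf 1$, and hence $G_T\mathbf 1=\mathbf 1$. Thus $\mathbf 1^\top G_T\mathbf 1/N$ is a polynomial in $a$ of degree at most $T$. It equals $1$ at $-1/(N-1)$ and is bounded by $\varepsilon$ on $[0,\bar a]$. By (K5), $1\le\varepsilon e^{T\eta}$ with $\cosh\eta=1+2/x$, and $\eta\le2/\sqrt x$. ∎

### D. Proof of Lemma 2

By (K1) and the Cauchy–Schwarz inequality, $q(-\gamma)^2\le\mathcal K\sum_mq(m)^2$, where
$$\mathcal K=\sum_{j=0}^n\frac{(2j+1)\,Q_j(-\gamma)^2}{(N+j+1)\Gamma_j}.$$
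Put $y_j=j(j+1)/(N-n)$. Each factor of the product in (K1) lies in $[0,y_j]$. The binomial series gives $(\gamma)_l\lambda^l/l!\le(1-\lambda)^{-\gamma}$ for $0\le\lambda<1$. With $\lambda=y_j/(1+y_j)$ we obtain
$$0<Q_j(-\gamma)\le\sum_{l\ge0}\frac{(\gamma)_l\,y_j^l}{l!^2}\le(1+y_j)^\gamma e^{1+y_j}.$$
Both $y_j$ and $2y_j-j^2/(N+1)$ increase with $j$. By (7),
$$\mathcal K\le\frac{(n+1)^2}{N+1}\,(1+y_n)^{2\gamma}\exp\Big(2+2y_n-\frac{n^2}{N+1}\Big).$$
Since $n\le N/2$, we have $y_n\le\sigma^2+2\sigma^3/\sqrt N+1\le2\sigma^2+1$ and $n^2/(N+1)\ge\sigma^2-1$. Hence
$$\ln\mathcal K\le\sigma^2+\frac{4\sigma^3}{\sqrt N}+5+2\ln(1+\sigma)+2\gamma\ln(2+2\sigma^2).$$
The last three terms sum to at most $b(1+\sigma)$ for some $b\ge1$ depending only on $\gamma$. The right-hand side is then at most $(\sigma+2\sigma^2/\sqrt N+b)^2$. ∎

### E. Proof of Proposition 2

The games (2) share their NE, and $(U_i,S_i)$ depends only on $z_i$. By Lemma 1, the $i$-th rows of $L_{t,l}$ and $K_t$ are functions of $z_i\in\{0,1\}$, and hence are affine in $z_i$. By induction, the entries of $R_T$ are polynomials in $z$ of degree at most $T$.

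We have $A^{-1}=I-\mathbf c\mathbf 1^\top/(1+s)$. Thus $\|A^{-1}\|\le2$ and $\mathbf 1^\top A^{-1}=\mathbf 1^\top/(1+s)$. Since $A^{-1}-R_T=G_TA^{-1}$,
$$\Big|\frac1N\mathbf 1^\top R_T(z)\mathbf 1-\frac1{1+C\sum_iz_i}\Big|\le2\varepsilon\qquad\text{for all }z\in\{0,1\}^N.$$
Now average over all $z$ with $\sum_iz_i=m$, as in [13]. A product of $j$ distinct bits has average $\binom mj/\binom Nj$. We obtain a polynomial $p$ of degree at most $T$ such that
$$\Big|p(m)-\frac1{1+Cm}\Big|\le2\varepsilon\qquad(m=0,\dots,N).$$

Define $q(x)=\big(1-(1+Cx)p(x)\big)h_N(x)^2$. Its degree is at most
$$n=T+2\lceil\sqrt N\rceil-1=T+O(\sqrt N).$$
By (3), $q(-1/C)\ge1$, $|q(0)|\le2\varepsilon$, and $|q(m)|\le2\varepsilon(1+C)/m$ for $1\le m\le N$. Hence $\sum_mq(m)^2\le12(1+C)^2\varepsilon^2$.

If $n>N/2$, the claim follows from $\sqrt{2Nk}\le N/8+4k$. Otherwise, Lemma 2 with $\gamma=1/C$ gives
$$\sqrt{2k}\le\sigma+2\sigma^2/\sqrt N+O(1).$$
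Either $\sigma^2\ge2k$, or the middle term is at most $4k/\sqrt N$. In both cases $n\ge\sqrt{2Nk}-4k-O(\sqrt N)$. ∎

### F. Proof of Lemma 3

Write $D=D(\delta)$. If $D=N$, take $P_\delta(x)=\prod_{m=1}^N(1-x/m)$.

Otherwise take the minimizer in (K2). By (7), $\Gamma_{D+1}\ge1+\delta^{-2}$, so $|P_\delta(m)|\le\delta$ for $m=1,\dots,N$. Minimality gives $\sum_{m=1}^NmP_\delta(m)p(m)=0$ whenever $\deg p<D$. Thus $P_\delta$ is the orthogonal polynomial of degree $D$ for the positive weights $m$ on $\{1,\dots,N\}$, and its zeros lie in $[1,N]$.

Finally, let $\delta=e^{-\ell}$. If $\ell\ge N/2$, then $D\le N\le\sqrt{2N\ell}$. If $0\le\ell<N/2$, then $D^2\le(N+1)(2\ell+1)\le2N\ell+4N$. ∎

### G. Proof of Proposition 3

Consider a profile at which OP $i$ is best responding. If it is pinned, then nearby $\kappa_i^{(t)}=1$ and its offer is constant. If it is free, then nearby the projection is inactive and $\kappa_i^{(t)}$ is continuous. In the update, $\kappa_i^{(t)}$ multiplies the $C^1$ function $BR_i-\beta_i$, which vanishes at that profile. Hence the rule is smooth.

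Since $\kappa_i^{(t)}(1-a_i)=1/(1+m_tc_i)$, the Jacobian of round $t$ at the NE is
$$J_t=I-\operatorname{diag}\Big(\frac1{1+m_tc_i}\Big)A .$$
In particular, $J_1=-\mathbf c\mathbf 1^\top$, which is zero if no OP is free.

Suppose that $m\ge1$ OPs are free, each with $c_i=\bar c$. Then $A\mathbf c=(1+\bar cm)\mathbf c$, and so
$$J_t\mathbf c=\frac{m_t-m}{m_t+1/\bar c}\,\mathbf c .$$
This factor vanishes if $m_t=m$, which proves the last claim. For $m_t>0$ its modulus is at most $|1-m/m_t|$. By (3) and Lemma 3,
$$\|G_T\|\le\bar c\,m\,|h_N(m)P_{\varepsilon/C}(m)|\le\varepsilon .$$
The number of rounds is $1+\deg h_N+D(\varepsilon/C)$. Its bound follows from Lemma 3 and the fact that $D(\delta)$ is nonincreasing in $\delta$. ∎

### H. Proof of Lemma 4

Every $Z_l$ is a linear function of the history that vanishes on constant histories. This gives (S1).

For a free OP, the projection is locally inactive. Each product $\varphi_{jl}(\hat c_i)Z_l$ is differentiable at a constant history, because its first factor is continuous there and its second is linear and vanishes there. For a pinned OP, $\hat c_i=0$ nearby and the offers are locally constant. This gives (S2).

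Now differentiate with respect to $\boldsymbol\beta^{(0)}$ at the NE. We have $dZ_0=-(1+s)\mathbf 1^\top$, and $dZ_j=F_j(\mathbf c)\,dZ_0$ by (5). Therefore
$$G_{n+2}=-\big(1-(1+s)F(\mathbf c)\big)\,\mathbf c\mathbf 1^\top,$$
and $\|\mathbf c\mathbf 1^\top\|=s$.

We record three rules for costs, which are also used below. In them, $\varphi$ is continuous and $\varphi(0)=0$.

- **(C1)** The cost of a linear combination or of a product is at most the sum of the costs. For a product, run the second recursion with the first function in place of $F_0$.
- **(C2)** Let $v=\sum_i\varphi(c_i)$, and suppose that $\Phi_0,\dots,\Phi_D$ lie in the span of the functions produced by $n$ steps of (5). Then $\sum_lv^l\Phi_l$ has cost at most $n+D$, by Horner's rule. This way of sharing multiplications is familiar from [24].
- **(C3)** The elementary symmetric polynomials $e_1,\dots,e_d$ of the numbers $p_i=\varphi(c_i)$ are produced in $d$ steps. Indeed, Newton's identities $je_j=\sum_i\sum_{l=1}^j(-1)^{l-1}p_i^le_{j-l}$ have the form (5). If $H$ is a sum of independent Bernoulli variables with means $p_i$, then $\mathbb E\binom Hj=e_j$. Hence $\mathbb E\,P(H)$ is a linear combination of $e_0,\dots,e_d$ whenever $\deg P\le d$.

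For the last claim of the lemma, take $F=\frac{1-q(s)}{1+s}+q(s)\Phi$. The first term is a polynomial in $s$, because $q(-1)=1$. The cost bound follows from (C1) and (C2). The identity $1-(1+s)F=q(s)\big(1-(1+s)\Phi\big)$ gives (6). ∎

### I. Proof of Proposition 4

Put $\delta=\varepsilon/16$, $\ell=\ln(1/\delta)$ and $J=\lceil\log_2\ell\rceil$. Let $Y_\tau=e^{-\tau(1+s)}$ and $\chi(s)=\int_0^1Y_\tau\,d\tau=(1-Y_1)/(1+s)$. Since $Y_{2\tau}=Y_\tau^2$,
$$\chi(s)\prod_{j=0}^{J-1}(1+Y_{2^j})=\frac{1-Y_{2^J}}{1+s},$$
which is within $\delta$ of $1/(1+s)$.

Let $H_\tau$ be a sum of independent Bernoulli variables with means $1-e^{-\tau c_i}$, and put $\tilde Y_\tau=e^{-\tau}\,\mathbb E\,P_\delta(H_\tau)$. By Lemma 3,
$$|\tilde Y_\tau|\le e^{-\tau},\qquad|\tilde Y_\tau-Y_\tau|\le\delta e^{-\tau}.$$
By (C3), $\tilde Y_\tau$ has cost at most $D(\delta)$.

Let $V$ be the polynomial of (K4) on $[0,CN]$. Then $\tilde\chi(s)=\int_0^1e^{-\tau}V(\tau s)\,d\tau$ is a polynomial of degree $O(\sqrt{N\ell}+\ell)$, and it is within $\delta$ of $\chi$ on $[0,CN]$. Define
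$$\Phi=\tilde\chi(s)\prod_{j=0}^{J-1}(1+\tilde Y_{2^j}).$$
We have $\prod_j(1+e^{-2^j})<2$, $\sum_je^{-2^j}<1$ and $0\le\chi\le1$. Replacing the factors one at a time gives $|\Phi-1/(1+s)|\le5\delta$.

Take $q=h_{CN}^2/h_{CN}(-1)^2$. By (3), $s(1+s)|q(s)|\le2$ on $[0,CN]$, so (6) is at most $10\delta\le\varepsilon$. The number of rounds is at most $JD(\delta)+O(\sqrt{N\ell}+\ell)$, as required. ∎

### J. Proof of Lemma 5

Expand
$$P(u\xi)=\sum_{r=0}^D\alpha_r(u)\,\mathcal T_r(2\xi-1).$$
The monomial $u^j\xi^j$ contributes only to the terms with $r\le j$. Hence $\alpha_r$ is a polynomial of degree at most $D$ that is divisible by $u^r$. It follows that
$$W(x,u)=\sum_{r\le\min\{d,D\}}\alpha_r(u)\,\mathcal T_r(2x/u-1)$$
is a polynomial with the stated degrees.

Fix $0<u\le N$. The $\alpha_r(u)$ are the Chebyshev coefficients of $P$ on $[0,u]$. They are at most $2B$ in modulus, which gives the first bound.

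For $\zeta\in\mathcal E(u,1)$,
$$|\zeta|+|\zeta-N|\le u\cosh1+N-u\le N+u\le N\cosh\big(2\sqrt{u/N}\big).$$
Both parts of (K5) now give $|\alpha_r(u)|\le2Be^{2D\sqrt{u/N}-r}$. Summing over $r>d$ proves the second bound. The case $u=0$ follows by continuity. ∎

### K. Proof of Proposition 5

The lower bound is Proposition 2. For the upper bound, put $\delta=\varepsilon/16$ and $\ell=\ln(1/\delta)$.

Setting some $c_i$ to zero in (5) turns a construction for more OPs into one for fewer OPs, at the same cost. We may therefore assume $N\ge24\ell$, since enlarging $N$ to $\lceil24\ell\rceil$ changes the claimed bound by $O(\ell)$.

Let $P=P_\delta$ and $D=D(\delta)$. Then $D\le\sqrt{6N\ell}\le N/2$. By (K3),
$$1\le B:=\max_{[0,N]}|P|\le b_1e^{6b_2\ell}.$$
Let $s_0=\Lambda^2\ell^2$, where $\Lambda\ge1$ is an absolute constant chosen in Step 4.

*Step 1: a common bound for the counts.* Put $\theta=\ell^{-2}$ and
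$$u=\sum_i\min\{1,c_i/\theta\}\le\min\{N,\ell^2s\}.$$
For $\tau\in[0,\ell]$, let $H_\tau$ now be a sum of independent Bernoulli variables with means $1-e^{-\tau(c_i-\theta)^+}$. Only OPs with $c_i>\theta$ contribute, so $H_\tau\le u$. Since $c_i=\min\{c_i,\theta\}+(c_i-\theta)^+$,
$$e^{-\tau s}=e^{-\tau\theta u}\Pr(H_\tau=0).\tag{8}$$
Apply Lemma 5 with
$$d=\Big\lceil2\sqrt{6\ell^3s_0}+\ln(2B/\delta)\Big\rceil=O(\Lambda\ell^{5/2}),$$
and put $\Psi_\tau=\mathbb E\,W(H_\tau,u)$. For every $\mathbf c$ we have $|\Psi_\tau|\le2(d+1)B$.

If $s\le s_0$, then $2D\sqrt{u/N}\le2\sqrt{6\ell^3s_0}$, and so $|W(H_\tau,u)-P(H_\tau)|\le\delta$. Together with Lemma 3, this gives
$$|\Psi_\tau-\Pr(H_\tau=0)|\le2\delta\qquad(s\le s_0).\tag{9}$$

*Step 2: quadrature.* Let $\tau_1,\dots,\tau_J\in[0,\ell]$ and $\omega_1,\dots,\omega_J$ be the Gauss nodes and weights of the measure $e^{-\tau}d\tau$ on $[0,\ell]$. The weights are positive, their sum is at most one, and the rule is exact up to degree $2J-1$.

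For $s\le s_0$, (K4) shows that $\tau\mapsto e^{-\tau s}$ is within $\delta$ of a polynomial of degree $O(\Lambda\ell^2)$ on $[0,\ell]$. With a suitable $J=O(\Lambda\ell^2)$, the quadrature error is therefore at most $2\delta$. The integral over $\tau>\ell$ is at most $\delta$. Thus
$$\Big|\sum_j\omega_je^{-\tau_js}-\frac1{1+s}\Big|\le3\delta\qquad(s\le s_0).\tag{10}$$

*Step 3: the approximation and its cost.* Let $V$ be the polynomial of (K4) on $[0,N/\ell]$. It has degree $O(\sqrt N+\ell)$ and is bounded by $2$ there. Note that $\tau_j\theta u\le N/\ell$, and define
$$\Phi=\sum_{j=1}^J\omega_j\,V(\tau_j\theta u)\,\Psi_{\tau_j}.$$
If $s\le s_0$, then by (8) and (9) each product $V(\tau_j\theta u)\Psi_{\tau_j}$ is within $5\delta$ of $e^{-\tau_js}$. With (10) and the uniform bound on $\Psi_\tau$, we obtain
$$\Big|\Phi-\frac1{1+s}\Big|\le\begin{cases}8\delta,&s\le s_0,\\5(d+1)B,&s>s_0.\end{cases}\tag{11}$$

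The function $\Phi$ is a polynomial in $u$ of degree at most $D+O(\sqrt N+\ell)$. By (C3), its coefficients are linear combinations of the elementary symmetric polynomials $e_0,\dots,e_d$ of the Bernoulli means at the $J$ nodes. All of these are produced in $Jd$ steps. By (C2), the cost of $\Phi$ is at most
$$D+O(\sqrt N+\Lambda^2\ell^{9/2}).$$

*Step 4: suppressing large $s$.* Let $X=\max\{CN,s_0\}$ and $n=\lceil\sqrt X\rceil$, and put
$$w(x)=\frac{\mathcal T_n\big(1+2(s_0-x)/X\big)}{\mathcal T_n(1+2s_0/X)} .$$
Then $|w|\le1$ on $[0,X]$ and $w(-1)\ge1$. For $0\le y\le1$,
$$\mathcal T_n(1+2y)=\cosh\big(2n\operatorname{arsinh}\sqrt y\big)\ge\tfrac12e^{n\sqrt y}.$$
Hence $|w|\le2e^{-\Lambda\ell}$ on $[s_0,X]$.

Take $q=h_X^2w/\big(h_X(-1)^2w(-1)\big)$, which has degree $O(\sqrt N+\Lambda\ell)$. By (3), $s(1+s)|q(s)|$ is at most $2$ for $s\le s_0$ and at most $4e^{-\Lambda\ell}$ for $s_0<s\le CN$.

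By (11), the error (6) is at most $16\delta=\varepsilon$ when $s\le s_0$. When $s>s_0$, it is at most
$$20(d+1)Be^{-\Lambda\ell}=O\big(\Lambda\ell^{5/2}e^{(6b_2-\Lambda)\ell}\big),$$
with an absolute implied constant. For a sufficiently large absolute $\Lambda$, this is at most $e^{-\ell}\le\varepsilon$ for all $\ell\ge1$.

By Lemma 4, the resulting rule has accuracy $\varepsilon$ in every regular game and takes at most $D+O(\sqrt N+\ell^{9/2})$ rounds. Lemma 3 and $\ell=k+\ln16$ complete the proof. ∎
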